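\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal Certified Radius of Randomized Smoothing\\ on a Given Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known limits on randomized smoothing compare noise distributions of equal size, or concern the worst possible data. They do not say what can be certified on a given classification task when the noise and the base classifier may both be chosen freely. We answer this question for i.i.d.\ noise. For every task on images with $d$ pixels and a fixed number of grey levels, and for every $p\in[1,\infty]$, the best certifiable $\ell_p$-radius is $\Theta(d^{1/p}/k^{\max(1/2,1/p)})$, where $k$ is the number of randomly sampled pixels needed to find the label. In particular, the best $\ell_\infty$-radius is $\Theta(1/\sqrt{k})$, whatever the dimension. Gaussian noise does not attain this law. On an explicit task, uniform noise certifies an $\ell_\infty$-radius of $\Omega(1/\log^2 d)$, while no Gaussian, with any covariance and any base classifier, exceeds $O(1/\sqrt d)$. We also treat additive noise with arbitrary correlations, for $p\ge2$ and for certificates that guarantee a confident prediction. Its radius is at most a constant times a weighted Euclidean margin of the data, which for $p=\infty$ is given by a linear program. A Gaussian with diagonal covariance matches this bound up to the square root of the metric entropy of the data, and this loss is unavoidable for Gaussians.
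\end{abstract}

\section{Introduction}
A tiny change to an image can flip the prediction of a neural network \citep{szegedy}, and many defenses proposed without proof have fallen to stronger attacks \citep{athalye}. Randomized smoothing \citep{lecuyer,li,cohen} is a defense that comes with a proof. It adds noise to the input and returns the label that a base classifier is most likely to output. Gaussian noise of variance $\sigma^2$ certifies an $\ell_2$-radius of order $\sigma$, and hence an $\ell_p$-radius of order $\sigma/d^{\frac12-\frac1p}$ for $p\geq2$ in dimension $d$.

\citet{kumar} proved that symmetric i.i.d.\ noise of variance $\sigma^2$ cannot improve this dependence on $d$. They also showed that uniform noise does much worse, with a radius of $O(\sigma/d^{1-\frac1p})$. Related bounds in terms of the size of the noise are due to \citet{blum}, \citet{hayes} and \citet{wu}. \citet{yang} obtained a bound for all smoothing schemes, including input-dependent ones, that can separate every pair of distant inputs. These results are usually read as saying that Gaussian noise is optimal for $p\ge2$.

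A user of smoothing, however, has one task to solve. A large variance costs nothing if some base classifier remains accurate on that task. \citet{kumar} point out this gap in their theorems: a well-chosen noise might raise the probability of the correct class enough to offset the dimension. They saw no such effect on CIFAR-10, and concluded that in practice a new i.i.d.\ distribution cannot lift the curse. They also discuss the argument of \citet{cohen} that larger images tolerate more noise. Both issues lead to the same question. \emph{Which property of a task determines the radius that smoothing can certify on it?}

In this work we optimize over the shape of the noise, its scale and the base classifier together. Write $r_p(S;\mathcal F)$ for the best $\ell_p$-radius that noise from a family $\mathcal F$ can certify on a task $S$. We prove three results.
\begin{enumerate}
\item Let $k(S)$ be the number of random pixels from which the label can be found. For the family $\mathcal I$ of all i.i.d.\ noises, every task with a fixed number of grey levels, and every $p\in[1,\infty]$,
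\[ r_p(S;\mathcal I)=\Theta\left(\frac{d^{1/p}}{k(S)^{\max(1/2,\,1/p)}}\right). \]
One noise attains this for all $p$ at once. See Theorem~\ref{thm:iid}. Thus i.i.d.\ smoothing certifies a constant $\ell_\infty$-radius exactly when a constant number of random pixels reveals the label.

\item There is an explicit task on which, for all $p\ge2$, uniform noise on a cube ($\mathcal U$) and Gaussian noise with arbitrary covariance ($\mathcal G$) satisfy
\[ r_p(S;\mathcal U)\ \geq\ \Omega\left(\frac{\sqrt d}{\log^2d}\right)r_p(S;\mathcal G). \]
See Theorem~\ref{thm:sep}. So the effect left open by \citet{kumar} does occur, and it can reverse the ranking that variance suggests.

\item For the family $\mathcal A$ of all additive noises, the family $\mathcal D$ of Gaussians with diagonal covariance, and $p\geq2$,
\[ \Omega\left(\frac{\Delta_p(S)}{\sqrt{\log n}}\right)\le r_p(S;\mathcal D)\le r_p(S;\mathcal A)\le O(\Delta_p(S)). \]
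Here $\Delta_p(S)$ is the best weighted Euclidean distance between the classes and $n\le|S|$ is a covering number. See Theorem~\ref{thm:all}. This result concerns certificates that keep the correct class at probability at least $0.95$. We show that some such condition is necessary.
\end{enumerate}
To our knowledge, the first result is the first to determine the best radius of i.i.d.\ smoothing on every task. The third is the first task-by-task bound of this kind for all additive noises. The base classifier is unrestricted throughout, so our impossibility results apply to every architecture and training method.

The proofs draw on several earlier ideas. The optimal i.i.d.\ noise imitates the randomized ablation of \citet{levine20}, and \citet{scholten} have combined ablation with additive noise for a different threat model. The matching upper bound adapts the comparison of a channel with an erasure channel in the ``less noisy'' order \citep{polyanskiy,makur,ordentlich}. The second result views uniform noise as a random threshold, as \citet{levine21} do, and uses moment matching in the manner of \citet{cai}. The third uses the Fourier representation behind the work of \citet{aharoni} and \citet{andoni}, together with a single-scale form of the factorization theorems of Grothendieck and Maurey \citep{maurey,pisier}.

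\section{Preliminaries and Notation}
A \emph{task} is a finite set $S\subset[0,1]^d$ in which each point $x$ has a label $y(x)$ and at least two labels occur. We call the coordinates pixels. The task is \emph{$q$-quantized} if $S\subseteq\{0,\frac1q,\dots,1\}^d$. For a random noise vector $Z\in\R^d$ and a base classifier $h$, which may be randomized, let
\[ p_y(x)=\Prob(h(x+Z)=y). \]

Fix constants $0<\eta<\beta\le\frac12$. We say that $Z$ \emph{certifies} $\ell_p$-radius $r$ if, for all $h$, $x$ and $y$,
\[ p_y(x)\ge1-\eta\quad\Longrightarrow\quad p_y(x+\delta)\ge1-\beta\ \text{ whenever }\norm{\delta}_p\le r. \]
For $\beta=\frac12$ this is, up to ties, the certificate studied by \citet{kumar} with top probabilities $1-\eta$ and $\eta$. A smaller $\beta$ also guarantees that the prediction at $x+\delta$ can be found with few samples. We say that $Z$ \emph{solves} $S$ if some $h$ has $p_{y(x)}(x)\ge1-\eta$ for all $x\in S$. Define
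\[ r_p(S;\mathcal F)=\sup\{r:\text{some }Z\in\mathcal F\text{ solves }S\text{ and certifies $\ell_p$-radius }r\}. \]
To study a classifier that certifies only part of a dataset, take $S$ to be that part. The letters $c$ and $C$ denote positive constants that depend only on $\eta$ and $\beta$. We put $L=\ln(4/\eta)$. For a radius $r$ we write $\epsilon=r/d^{1/p}$, so that the $\ell_p$ ball of radius $r$ contains the cube $[-\epsilon,\epsilon]^d$.

Let $\TV$ denote total variation distance. For distributions with densities $f$ and $f'$ with respect to a common measure, let
\[ \BC=\int\sqrt{ff'},\qquad H^2=\int(\sqrt f-\sqrt{f'})^2=2-2\,\BC. \]
The Hellinger distance $H$ is a metric, $H^2$ is jointly convex, and $H^2/2\le\TV\le H$. Neither $H$ nor $\TV$ increases under a random map. The affinity $\BC$ multiplies over independent coordinates, so $H^2$ is subadditive over them. We use three further facts.
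\begin{itemize}
\item[(a)] If $\TV(Z,Z+\delta)\le\beta-\eta$ for all $\norm\delta_p\le r$, then $Z$ certifies $r$.
\item[(b)] Let $\gamma=\Phi^{-1}(1-\eta)-\Phi^{-1}(1-\beta)$, where $\Phi$ is the standard Gaussian CDF. Then $\mathcal N(0,\Sigma)$ certifies $r>0$ if and only if $\Sigma$ is invertible and $\delta^T\Sigma^{-1}\delta\le\gamma^2$ for all $\norm\delta_p\le r$. This is the Neyman--Pearson argument of \citet{cohen}.
\item[(c)] Let $B$ have density $\cos^2(\pi t/2)$ on $[-1,1]$. The derivative of the square root of this density has $L^2$-norm $\pi/2$, so $H(B,B+t)\le\pi|t|/2$.
\end{itemize}

\begin{lemma}\label{lem:ratio}
Suppose that $Z$ certifies $\ell_p$-radius $r$ and that $\norm\delta_p\le r$. Let $P$ and $P'$ be the laws of $Z$ and $Z+\delta$. There is a set $E$ with $P'(E)\le\beta$ such that $P'\le P/\eta$ outside $E$. Consequently, $\BC(P,P')\ge e^{-L/2}$.
\end{lemma}
\begin{proof}
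Let $f,f'$ be the densities with respect to $P+P'$, and put $E=\{f<\eta f'\}$. Then $P(E)\le\eta$. The certificate, applied to the classifier that outputs the indicator of $E$, gives $P'(E)\le\beta$. Finally,
$\BC\ge\int_{E^c}\sqrt\eta\,f'\ge\sqrt\eta/2=e^{-L/2}$.
\end{proof}

\section{General i.i.d.\ Smoothing}
An \emph{$\alpha$-subsample} of $x$ reveals each pair $(i,x_i)$ independently with probability $\alpha$. Let $k(S)$ be the least integer $k\in\{1,\dots,d\}$ for which some randomized rule, given a $(k/d)$-subsample of any $x\in S$, outputs $y(x)$ with probability at least $1-\eta$. This quantity involves no noise and no adversary. Let $\mathcal I$ be the family of all noises with i.i.d.\ coordinates. We do not assume symmetry, a density or a finite variance.

\begin{theorem}\label{thm:iid}
Let $p\in[1,\infty]$ and $s=\min(p,2)$. For every $q$-quantized task $S$,
\[ \frac cq\cdot\frac{d^{1/p}}{k(S)^{1/s}}\ \le\ r_p(S;\mathcal I)\ \le\ C\,\frac{d^{1/p}}{k(S)^{1/s}}. \]
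The upper bound also holds for tasks that are not quantized. The lower bound is attained by a symmetric noise that depends only on $d$, $q$ and $k(S)$.
\end{theorem}

A certificate forces each noisy pixel to carry very little information. The next lemma says that a little information about every pixel is worth no more than complete information about a few. A \emph{channel} $K$ assigns a distribution $K(t)$ to each $t\in[0,1]$.

\begin{lemma}\label{lem:erase}
Suppose that $H^2(K(t),K(t'))\le D$ for all $t,t'\in[0,1]$. Suppose also that some rule, given independent outputs $O_i\sim K(x_i)$ for $i=1,\dots,d$, finds $y(x)$ with error at most $\tau$ for every $x\in S$. Then some rule finds $y(x)$ from a $\min(1,2D)$-subsample with error at most $2\tau$ for every $x\in S$.
\end{lemma}
We prove it in Appendix~\ref{app:erase}.

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
\emph{Upper bound.} Let $Z\in\mathcal I$ solve $S$ and certify $r>0$. Two points with different labels are within distance $d^{1/p}$ of each other, so $r<d^{1/p}$ and $\epsilon<1$. Put
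\[ D=\sup_{|t|\le1}H^2(Z_1,Z_1+t). \]
If shifting $m$ pixels by $t$ is a perturbation of norm at most $r$, then Lemma~\ref{lem:ratio} gives $(1-H^2(Z_1,Z_1+t)/2)^m\ge e^{-L/2}$. Hence
\begin{equation}\label{eq:budget}
H^2(Z_1,Z_1+t)\le L/m.
\end{equation}

Suppose first that $p\ge2$. Then \eqref{eq:budget} applies with $m=d$ and $|t|\le\epsilon$. A shift of size at most $1$ splits into $\lceil1/\epsilon\rceil$ such steps, so the triangle inequality gives
\begin{equation}\label{eq:D}
D\le L\lceil1/\epsilon\rceil^2/d.
\end{equation}
Suppose next that $p<2$. We may assume $r\ge1$, since otherwise $r<(d/k(S))^{1/p}$ already. Then \eqref{eq:budget} applies with $m=\lfloor r^p\rfloor$ and $|t|\le1$, which gives $D\le2L/r^p$. In both cases,
\[ D\le\frac{4L}{d\,\epsilon^s}. \]

Now take a majority vote of the base classifier over $J$ independent noisy copies of $x$. By Hoeffding's inequality its error is at most $\exp(-2J(\frac12-\eta)^2)$. Choose $J$, depending only on $\eta$, so that this is at most $\eta/2$. The $J$ noisy copies of one pixel form a channel whose squared Hellinger distances are at most $JD$. By Lemma~\ref{lem:erase},
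\[ k(S)\le\lceil2JDd\rceil\le(8JL+1)/\epsilon^s. \]
Solving for $r=\epsilon d^{1/p}$ proves the upper bound.

\emph{Lower bound.} Let $k=k(S)$ and $\alpha=k/d$. With $B$ as in (c) and an independent random sign $\zeta$, set
\[ Z_1=\begin{cases}B/(2q)&\text{with probability }\alpha,\\ \zeta\,(2d+2+dB)&\text{with probability }1-\alpha.\end{cases} \]
In the first case the noisy pixel lies in $(-\frac12,\frac32)$, and rounding it to the nearest multiple of $1/q$ recovers the pixel almost surely. In the second case it lies outside this interval. The base classifier can therefore extract an $\alpha$-subsample of $x$, so $Z$ solves $S$.

For $u\ge0$ we have $\min(2,u^2)\le2u^s$. By convexity of $H^2$, fact (c) and $d^{-s}\le\alpha$,
\[ H^2(Z_1,Z_1+t)\le2\alpha(\pi q|t|)^s+2\left(\frac{\pi|t|}{2d}\right)^s\le4\alpha(\pi q|t|)^s. \]
If $\norm\delta_p\le\epsilon d^{1/p}$, then $\sum_i|\delta_i|^s\le d\epsilon^s$ by H\"older's inequality. Therefore
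\[ \TV(Z,Z+\delta)^2\le H^2(Z,Z+\delta)\le4k(\pi q\epsilon)^s. \]
This is at most $(\beta-\eta)^2$ for $\epsilon=(\beta-\eta)^2/(4\pi qk^{1/s})$, and (a) completes the proof.
\end{proof}

Using a single noisy copy gives a bound on certified accuracy with explicit constants.

\begin{corollary}
Suppose that an i.i.d.\ noise certifies $\ell_\infty$-radius $\epsilon$, and that a base classifier has $p_{y(x)}(x)\ge1-\eta$ on a fraction $a$ of a dataset in $[0,1]^d$. Then some rule reaches accuracy $(1-2\eta)a$ from a subsample with at most $2\ln(4/\eta)\lceil1/\epsilon\rceil^2$ pixels in expectation.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:erase} and \eqref{eq:D} to the certified points.
\end{proof}

Theorem~\ref{thm:iid} also settles the role of resolution for i.i.d.\ noise. Suppose that we enlarge the images by repeating each pixel $m$ times. Sampling $k$ of the $md$ new pixels in expectation reveals each original pixel with probability $1-(1-\frac k{md})^m$, which lies between $1-e^{-k/d}$ and $k/d$. So, if $k(S)\le d/2$, enlargement changes $k(S)$ by a factor of at most two, and the optimal $\ell_\infty$-radius keeps its order. For a fixed $q$, the radius decays with resolution exactly when the finer task needs more random pixels.

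\section{Gaussian and Uniform Smoothing}
We now show that Gaussian noise can fall far short of Theorem~\ref{thm:iid}, and that a familiar noise can do much better. Let $\mathcal G$ be the family of all Gaussians $\mathcal N(0,\Sigma)$, and let $\mathcal U$ be the family of uniform distributions on cubes $[-b,b]^d$. Call a pixel value $j/q$ even or odd according to $j$. The task $S_q$ consists of the $q$-quantized images in which at least $3d/4$ pixels are even, labelled $+1$, and those in which at least $3d/4$ pixels are odd, labelled $-1$.

\begin{theorem}\label{thm:sep}
For $p\in[2,\infty]$ and $d\ge64q^2/\eta$,
\[ r_p(S_q;\mathcal U)\ge\frac{c\,d^{1/p}}{q^2},\qquad r_p(S_q;\mathcal G)\le\frac{C\,d^{1/p}}{d^{\frac12-\frac1{2q}}}. \]
For $q=\lceil\ln d\rceil$ and large $d$, the ratio of the two radii is at least $c\sqrt d/\ln^2d$.
\end{theorem}

\begin{proof}
\emph{Uniform noise.} Let $b=\eta d/(64q^2)\ge1$. For $l=0,\dots,q$, let $I_l=(b+\frac{l-1}q,\,b+\frac lq]$. After noise is added, a pixel of value $j/q$ lands in $I_l$ with probability $1/(2bq)$ if $l\le j$, and with probability zero otherwise. Define $\psi$ to be $1$ on $I_0$, to be $2(-1)^l$ on $I_l$ for $l\ge1$, and to be $0$ elsewhere. Then
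\[ \E\,\psi(j/q+Z_1)=\frac{(-1)^j}{2bq},\qquad\E\,\psi(j/q+Z_1)^2\le\frac4b. \]
For $x\in S_q$, the sum $y(x)\sum_i\psi(x_i+Z_i)$ has mean at least $d/(4bq)$ and variance at most $4d/b$. By Chebyshev's inequality, the sign of $\sum_i\psi(x_i+Z_i)$ is wrong with probability at most $64bq^2/d=\eta$. So $Z$ solves $S_q$. For $\norm\delta_p\le\epsilon d^{1/p}$,
\[ \TV(Z,Z+\delta)\le\frac{\norm\delta_1}{2b}\le\frac{32q^2\epsilon}\eta. \]
By (a), we may take $\epsilon=\eta(\beta-\eta)/(32q^2)$.

\emph{Gaussian noise.} Let $Z\sim\mathcal N(0,\Sigma)$ solve $S_q$ and certify $r=\epsilon d^{1/p}>0$. The little Grothendieck theorem \citep{pisier} states that for every positive semidefinite matrix $A$ there is a diagonal matrix $\Lambda\succeq A$ with
\[ \operatorname{tr}\Lambda\le\frac\pi2\max_{\norm v_\infty\le1}v^TAv. \]
Apply it to $A=\Sigma^{-1}$. By (b), $\operatorname{tr}\Lambda\le\pi\gamma^2/(2\epsilon^2)$. Define $\sigma$ by
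\begin{equation}\label{eq:sigma}
\epsilon=\gamma\sigma\sqrt{2\pi/d}.
\end{equation}
Then $\operatorname{tr}\Lambda\le d/(4\sigma^2)$, so the set $I=\{i:\Lambda_{ii}\le\sigma^{-2}\}$ has at least $3d/4$ elements. Since $\Sigma\succeq\Lambda^{-1}$, we can write $Z$ as i.i.d.\ $\mathcal N(0,\sigma^2)$ noise on $I$ plus an independent Gaussian vector.

\begin{lemma}\label{lem:moment}
There are distributions $P_+$ on the even values and $P_-$ on the odd values such that, for all $\sigma\ge1$,
\[ H^2\big(P_+*\mathcal N(0,\sigma^2),\,P_-*\mathcal N(0,\sigma^2)\big)\le2\sigma^{-2q}. \]
\end{lemma}
The proof is in Appendix~\ref{app:moment}.

Let $X_\pm$ be zero outside $I$ and have i.i.d.\ pixels from $P_\pm$ on $I$. Then $X_\pm$ lies in $S_q$ and has label $\pm1$. If $\sigma\ge1$, the fact that $Z$ solves $S_q$ gives
\[ (1-2\eta)^2\le\TV(X_++Z,\,X_-+Z)^2\le2d\sigma^{-2q}. \]
So $\sigma\le Cd^{1/(2q)}$, and this also holds if $\sigma<1$. Substituting in \eqref{eq:sigma} proves the bound. For $q=\lceil\ln d\rceil$ we have $d^{1/(2q)}\le\sqrt e$, which gives the last claim.
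\end{proof}

Theorem~\ref{thm:sep} is consistent with the bound $2b/d^{1-\frac1p}$ of \citet{kumar}. The task tolerates uniform noise with $b$ of order $d/q^2$, because the few pixels that land near the edge of the support are enough to classify.

The same task shows that the factor $1/q$ in Theorem~\ref{thm:iid} is necessary. A vote over the parities of the sampled pixels gives $k(S_q)\le\lceil4/\eta\rceil$ by Chebyshev's inequality. Yet the constant images with values $0$ and $1/q$ have different labels and are at distance $d^{1/p}/q$.

\section{Arbitrary Additive Smoothing}
Noise that is not i.i.d.\ can be tailored to the task, so $k(S)$ no longer limits it. For example, it can spare the informative pixels and drown the others. In this section we bound the family $\mathcal A$ of all distributions on $\R^d$, and compare it with the family $\mathcal D$ of Gaussians with diagonal covariance.

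Let $p\in[2,\infty]$. For weights $w\ge0$, write $|v|_w^2=\sum_iw_iv_i^2$. Let $\mathcal W_p$ be the set of weights with $|v|_w\le\norm v_p$ for all $v$. This is the nonnegative part of the unit ball of the norm dual to $\ell_{p/2}$. Define
\[ \Delta_p(S)=\max_{w\in\mathcal W_p}\ \min_{x,x'\in S:\ y(x)\ne y(x')}|x-x'|_w. \]
For $p=\infty$ the constraint is $\sum_iw_i\le1$, so $\Delta_\infty(S)^2$ is the value of a linear program. Let $n$ be the least size of a subset of $S$ that comes within $\ell_p$-distance $\Delta_p(S)/8$ of every point of $S$. Note that $2\le n\le|S|$.

\begin{theorem}\label{thm:all}
Let $\beta\le1/20$. For every task $S$ and every $p\in[2,\infty]$,
\[ \frac{c\,\Delta_p(S)}{\sqrt{\ln n}}\ \le\ r_p(S;\mathcal D)\ \le\ r_p(S;\mathcal A)\ \le\ C\,\Delta_p(S). \]
Moreover, there are tasks with arbitrarily large $n$ on which $r_p(S;\mathcal A)\ge c\sqrt{\ln n}\;r_p(S;\mathcal G)$.
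\end{theorem}

The upper bound faces two difficulties. First, a certificate controls only events of probability at most $\eta$, so $\TV(Z,Z+\delta)$ may be close to $1$. A small amount of extra noise repairs this.

\begin{lemma}\label{lem:jitter}
Let $\beta\le1/20$ and $M=\lceil5000L\rceil$. If $Z$ certifies $\ell_p$-radius $r>0$, there is an independent random vector $U$ with $\norm U_p\le r$ such that $Z'=Z+U$ has a density and
\[ \TV(Z',Z'+v)\le1/8\quad\text{for all }\norm v_p\le r/M. \]
\end{lemma}

Second, the differences between classes must be combined into one perturbation of small norm. A Gaussian combination would lose a factor $\sqrt{\log d}$ when $p=\infty$. We use a bounded substitute, obtained by iterating the truncation argument from a classical proof of Grothendieck's inequality.

\begin{lemma}\label{lem:test}
For every positive semidefinite matrix $\Sigma$ there is a random vector $W$ with $|W_i|\le384\sqrt{\Sigma_{ii}}$ for all $i$, such that for every $\xi\in\R^d$,
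\[ \Prob\left(|\ip\xi W|\ge\sqrt{\xi^T\Sigma\xi}\right)\ge\frac{15}{16}. \]
\end{lemma}
These lemmas are proved in Appendices~\ref{app:jitter} and~\ref{app:test}.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Write $\Delta=\Delta_p(S)$.

\emph{Upper bound.} Let $Z$ solve $S$ with base classifier $h$ and certify $r$. Suppose, for a contradiction, that $r\ge3072M\Delta$. Take $Z'$ from Lemma~\ref{lem:jitter} and let $f$ be its density. By Plancherel's theorem, the squared modulus of the unitary Fourier transform of $\sqrt f$ is a probability density. If $\xi$ is drawn from it, then
\[ \varphi(v):=1-\BC(Z',Z'+v)=\E\,[1-\cos\ip\xi v]. \]
Since $1-\BC\le\TV$,
\begin{equation}\label{eq:near}
\varphi(v)\le1/8\quad\text{for }\norm v_p\le3072\Delta.
\end{equation}
Because $\norm U_p\le r$, the certificate shows that $h(x+Z')=y(x)$ with probability at least $1-\beta$ for all $x\in S$. If $y(x)\ne y(x')$, the event that $h$ outputs $y(x)$ thus has probability at least $1-\beta$ at $x$ and at most $\beta$ at $x'$. It follows that $\BC(x+Z',x'+Z')\le2\sqrt\beta$, and so
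\begin{equation}\label{eq:far}
\varphi(x-x')\ge1-2\sqrt\beta>1/2.
\end{equation}

Apply the minimax theorem to the definition of $\Delta^2$. It gives a random difference $V=x-x'$ of differently labelled points with $\max_{w\in\mathcal W_p}\sum_iw_i\E V_i^2=\Delta^2$. Put $\Sigma=\E VV^T$. By duality of norms, the vector $(\sqrt{\Sigma_{ii}})_i$ has $\ell_p$-norm $\Delta$. Let
\[ a=\Prob\left(\xi^T\Sigma\xi>1/4\right). \]
Take $W$ from Lemma~\ref{lem:test} and $T$ uniform on $[0,1]$, with $\xi,V,W,T$ independent. Then $\norm{8TW}_p\le3072\Delta$. If $\xi^T\Sigma\xi>1/4$, we have $|\ip\xi{8W}|\ge4$ with probability at least $15/16$ over $W$. For $|u|\ge4$ we have $\E[1-\cos Tu]=1-\frac{\sin u}u\ge\frac34$. Hence \eqref{eq:near} gives
\[ \frac18\ge\E\,\varphi(8TW)\ge a\cdot\frac{15}{16}\cdot\frac34,\qquad\text{so}\quad a\le\frac8{45}. \]
If instead $\xi^T\Sigma\xi\le1/4$, then $\E_V[1-\cos\ip\xi V]\le\frac12\xi^T\Sigma\xi\le\frac18$. Therefore
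\[ \E\,\varphi(V)\le2a+\frac18<\frac12, \]
which contradicts \eqref{eq:far}. We conclude that $r<3072M\Delta$.

\emph{Lower bound.} Average the optimal weights with the constant weights $d^{2/p-1}$, which also belong to $\mathcal W_p$. This gives positive weights $w\in\mathcal W_p$ under which differently labelled points are at least $\Delta/\sqrt2$ apart. Let $Z_i\sim\mathcal N(0,\sigma^2/w_i)$ be independent. Let $h$ return the label of the nearest of the $n$ covering points in the norm $|\cdot|_w$.

Fix $x\in S$ and a covering point $x_0$ within $\Delta/8$ of it. The two have the same label. For a covering point $x'$ with another label, the bisector of $x_0$ and $x'$ is at $|\cdot|_w$-distance at least $\frac\Delta{2\sqrt2}-\frac\Delta8\ge\frac\Delta5$ from $x$. By a union bound, $h$ errs with probability at most $n\exp(-\Delta^2/(50\sigma^2))$. This equals $\eta$ for $\sigma=\Delta/\sqrt{50\ln(n/\eta)}$. By (b), the noise certifies $\ell_p$-radius $\gamma\sigma$.

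\emph{Tightness.} Let $h_1,\dots,h_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. Let $S$ consist of the images $x_j=(\mathbf 1+h_j)/2$, each with its own label. They are at least $d^{1/p}/\sqrt2$ apart and $\Delta\le d^{1/p}$, so $n=d$. Take $Z=\frac14\sum_lB_lh_l$, where the $B_l$ are independent copies of $B$. Then
\[ \tfrac1d\ip{x_j+Z-\tfrac12\mathbf 1}{h_l}=\tfrac12\mathbf 1_{l=j}+\tfrac14B_l \]
is almost surely largest at $l=j$, so $Z$ solves $S$. By (c),
\[ \TV(Z,Z+\delta)\le2\pi\norm\delta_2/\sqrt d\le2\pi\norm\delta_p/d^{1/p}. \]
Hence $r_p(S;\mathcal A)\ge cd^{1/p}$. Now suppose that a Gaussian solves $S$ and certifies $\epsilon d^{1/p}$. By (b), the Kullback--Leibler divergence between any two noisy images is at most $\gamma^2/(2\epsilon^2)$. Fano's inequality gives $(1-\eta)\ln d-\ln2\le\gamma^2/(2\epsilon^2)$, so $\epsilon\le C/\sqrt{\ln d}$ for large $d$.
\end{proof}

As an application, suppose that the image has $m$ disjoint regions, and that for each region two images with different labels differ only there. This happens when a small object that decides the label can appear in many places. Under any $w\in\mathcal W_\infty$, one of the regions has weight at most $1/m$. So no additive noise certifies an $\ell_\infty$-radius above $C/\sqrt m$, even if the classes are at $\ell_\infty$-distance $1$.

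Unlike Theorems~\ref{thm:iid} and~\ref{thm:sep}, Theorem~\ref{thm:all} is false for $\beta=\frac12$. Label $\{0,1\}^d$ by parity, so that $\Delta_\infty\le1/\sqrt d$. Let $\chi(z)=\prod_i(-1)^{\lfloor z_i\rfloor}$, and give $Z$ a density proportional to $1+(1-2\eta)\chi$ on $[0,2N)^d$. The classifier $\chi$ has error exactly $\eta$. Uniformly over $\norm\delta_\infty\le\frac14$, as $N\to\infty$,
\[ \TV(Z,Z+\delta)\to\left(\tfrac12-\eta\right)\Big(1-\prod_i(1-2|\delta_i|)\Big)\le\left(\tfrac12-\eta\right)(1-2^{-d}). \]
So for large $N$ this noise certifies radius $\frac14$ with $\beta=\frac12$. The certificate cannot be used, since the two classes are almost exactly tied at the corners of the certified cube.

\section{Conclusion}
We determined, up to a constant depending on the number of grey levels and on $\eta$ and $\beta$, the best radius that i.i.d.\ smoothing can certify on any task and in any $\ell_p$-norm with $p\geq1$. For $\ell_\infty$, the dimension in the familiar $1/\sqrt d$ bound is replaced by the number of random pixels needed to classify. Gaussian noise can miss this optimum by almost $\sqrt d$. On data of small metric entropy, however, a Gaussian with tuned variances is nearly optimal among all additive noises, for $p\ge2$ and confident predictions.

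Our results concern certificates that use only the probability of the correct class. They do not address the cost of training the optimal base classifier, and our separating tasks are synthetic. It remains open to find a quantity that determines the radius of correlated noise up to a constant, as $k(S)$ does for i.i.d.\ noise.

\appendix
\section{Proof for Lemma~\ref{lem:erase}}\label{app:erase}
\begin{proof}
Let $\alpha=\min(1,2D)$. The first two steps are a variance form of the erasure comparison of \citet{polyanskiy}.

\emph{One pixel.} Let $(F,T)$ be a finitely supported pair of real random variables with $T\in[0,1]$. Given $(F,T)$, draw $O\sim K(T)$. Let $O'$ equal $T$ with probability $\alpha$ and a blank symbol otherwise. We claim that
\begin{equation}\label{eq:one}
\E\big[\E[F\mid O]^2\big]\le\E\big[\E[F\mid O']^2\big].
\end{equation}
We may assume $\E F=0$. Put $g(O)=\E[F\mid O]$. Let $f_t$ be the density of $K(t)$ with respect to a measure dominating the finitely many relevant distributions, and put $u(t)=\int gf_t$. Factoring $f_t-f_{t'}$ as a difference of squares and applying Cauchy--Schwarz,
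\[ (u(t)-u(t'))^2\le D\int g^2(\sqrt{f_t}+\sqrt{f_{t'}})^2\le2D\int g^2(f_t+f_{t'}). \]
Averaging over two independent copies of $T$ gives $\Var u(T)\le2D\,\E g^2$. Hence
\[ \E g^2=\E[Fg]=\E\big[\E[F\mid T]\,u(T)\big]\le\sqrt{\Var\E[F\mid T]}\,\sqrt{2D\,\E g^2}. \]
So $\E g^2\le2D\Var\E[F\mid T]$. By Jensen's inequality we also have $\E g^2\le\Var\E[F\mid T]$. The right side of \eqref{eq:one} equals $\alpha\Var\E[F\mid T]$, which proves the claim.

\emph{All pixels.} Let $X$ have any distribution on $S$, and let $F$ be the indicator that $y(X)$ is a given label. Generate all outputs $O_i$ and $O_i'$ from the pixels $X_i$, independently given $X$. Condition on $(O'_1,\dots,O'_{i-1},O_{i+1},\dots,O_d)$. This changes the law of $X$, but not the way $O_i$ and $O'_i$ are generated from $X_i$. By \eqref{eq:one}, replacing $O_i$ with $O_i'$ does not decrease the second moment of the conditional expectation of $F$. Do this for $i=1,\dots,d$ and sum over the labels. For the complete vectors $O$ and $O'$ we obtain
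\[ G(O)\le G(O'),\qquad\text{where }G(O)=\E\sum_y\Prob(y(X)=y\mid O)^2. \]

\emph{Accuracy.} The best accuracy from $O$ is $A(O)=\E\max_y\Prob(y(X)=y\mid O)$. For any observation, $A^2\le G\le A$. Therefore
\[ A(O')\ge G(O')\ge G(O)\ge(1-\tau)^2\ge1-2\tau. \]
This holds for every distribution on $S$, and there are only finitely many deterministic rules on subsamples of points of $S$. By the minimax theorem, one randomized rule has error at most $2\tau$ at every point of $S$.
\end{proof}

\section{Proof for Lemma~\ref{lem:moment}}\label{app:moment}
\begin{proof}
Let $N$ be binomial with parameters $q$ and $\frac12$. Let $P_+$ and $P_-$ be the laws of $N/q$ given that $N$ is even or odd, respectively. Each event has probability $\frac12$. Let $T_\pm$ be a sample from $P_\pm$ minus $\frac12$, and put $\mu_m=\E T_+^m-\E T_-^m$. Since $\sum_j(-1)^j\binom qj\,g(j)=0$ for every polynomial $g$ of degree below $q$, we have $\mu_m=0$ for $m<q$. Also, $|\mu_m|\le2^{1-m}$.

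Let $\phi$ be the density of $\mathcal N(0,\sigma^2)$. The density of $T_\pm$ plus this noise is
\[ f_\pm(z)=\phi(z)\,\E\exp\left(\frac{zT_\pm}{\sigma^2}-\frac{T_\pm^2}{2\sigma^2}\right)=\phi(z)\sum_{m\ge0}\frac{\E T_\pm^m}{\sigma^m\,m!}\,\mathrm{He}_m(z/\sigma). \]
The Hermite polynomials $\mathrm{He}_m$ are orthogonal under the standard Gaussian and have squared norms $m!$. The equal mixture of $T_+$ and $T_-$ has mean zero, so Jensen's inequality gives $f_++f_-\ge2e^{-1/8}\phi\ge\phi$. Hence
\[ H^2\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le\sum_{m\ge q}\frac{\mu_m^2}{\sigma^{2m}\,m!}\le4(e^{1/4}-1)\,\sigma^{-2q}\le2\sigma^{-2q}.\qedhere \]
\end{proof}

\section{Proof for Lemma~\ref{lem:jitter}}\label{app:jitter}
\begin{proof}
We use an entropy increment argument in the spirit of \citet{kv}. Let $b_1,\dots,b_M$ be independent fair bits. Choose deterministic vectors $v_1,\dots,v_M$ of norm at most $r/M$ as follows. Given $v_1,\dots,v_{j-1}$, put
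\[ Y_j=Z+\sum_{i<j}b_iv_i,\qquad\tau_j=\sup_{\norm v_p\le r/M}\TV(Y_j,Y_j+v), \]
and choose $v_j$ with $\TV(Y_j,Y_j+v_j)\ge\tau_j-1/M$.

Let $P$ be the law of $Z$, and let $P_b$ be the law of $Z+\sum_ib_iv_i$ for a fixed $b\in\{0,1\}^M$. The shift has norm at most $r$. Let $\tilde P_b$ be $P_b$ conditioned on the complement of the set from Lemma~\ref{lem:ratio}. Then $\TV(P_b,\tilde P_b)\le\beta$ and $\tilde P_b\le2P/\eta$. Given $b$, draw $O\sim P_b$ and $\tilde O\sim\tilde P_b$. By the chain rule for mutual information and the independence of the bits,
\[ \sum_{j=1}^MI(b_j;\tilde O,b_{>j})=I(b;\tilde O)\le\max_b\mathrm{KL}(\tilde P_b\,\|\,P)\le L. \]
Fix $j$ with $I(b_j;\tilde O,b_{>j})\le L/M$. By Pinsker's inequality, the laws of $(\tilde O,b_{>j})$ given $b_j=0$ and given $b_j=1$ are within total variation $\sqrt{2L/M}$. The corresponding laws of $(O,b_{>j})$ are therefore within $2\beta+\sqrt{2L/M}$. Subtracting $\sum_{i>j}b_iv_i$ from $O$ turns these into the laws of $Y_j$ and $Y_j+v_j$. So
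\[ \tau_j\le2\beta+\sqrt{2L/M}+1/M\le0.1+0.02+0.001<1/8. \]
Let $U=\sum_{i<j}b_iv_i+U_0$, where $U_0$ is independent and uniform on the $\ell_p$ ball of radius $r/M$. Then $\norm U_p\le r$. The vector $Z+U=Y_j+U_0$ has a density, and adding $U_0$ does not increase total variation.
\end{proof}

\section{Proof for Lemma~\ref{lem:test}}\label{app:test}
\begin{proof}
Put $s_i=\sqrt{\Sigma_{ii}}$. For a standard Gaussian $g$, let $\kappa=\E[g^2\mathbf 1_{|g|>6}]$, so that $0<\kappa<10^{-7}$. We define matrices $\Sigma_0=\Sigma,\Sigma_1,\dots$, all with diagonal $(s_i^2)_i$. Given $\Sigma_j$, draw $G_j\sim\mathcal N(0,\Sigma_j)$, independently for different $j$. Split it as $G_j=T_j+R_j$, where
\[ (T_j)_i=(G_j)_i\,\mathbf 1_{|(G_j)_i|\le6s_i}. \]
Then $\E(R_j)_i^2=\kappa s_i^2$, and we set $\Sigma_{j+1}=\E[R_jR_j^T]/\kappa$. Finally, let
\[ W=32\sum_{j\ge0}2^{-j}\,T_j. \]
We have $|W_i|\le32\cdot2\cdot6s_i=384s_i$.

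Fix $\xi$ and put $\sigma_j=\sqrt{\xi^T\Sigma_j\xi}$. We may assume $\sigma_0>0$. Every $\sigma_j$ is at most $\sum_i|\xi_i|s_i$, so some index $j$ maximizes $2^{-j}\sigma_j$. For this index,
\[ 2^{-j}\sigma_j\ge\sigma_0,\qquad\E\ip\xi{R_j}^2=\kappa\sigma_{j+1}^2\le4\kappa\sigma_j^2. \]
For any real $t$, the bound on the Gaussian density and Markov's inequality give
\begin{align*}
\Prob\left(|\ip\xi{T_j}-t|\le\frac{\sigma_j}{32}\right)
&\le\Prob\left(|\ip\xi{G_j}-t|\le\frac{\sigma_j}{16}\right)+\Prob\left(|\ip\xi{R_j}|>\frac{\sigma_j}{32}\right)\\
&\le\frac1{8\sqrt{2\pi}}+4096\kappa<\frac1{16}.
\end{align*}
Now condition on all $T_l$ with $l\ne j$. If $|\ip\xi W|<\sigma_0$, then $\ip\xi{T_j}$ lies within $2^j\sigma_0/32\le\sigma_j/32$ of a fixed number. This has probability less than $1/16$.
\end{proof}

\end{document}
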